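# A Short Proof of the Generalization Bound for Randomly-projected Classifiers, and Its Exact Range of Validity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Durrant & Kabán (2013) bound the generalization error of a linear classifier learnt from randomly projected data in terms of the probability that projection flips a label. We give a short proof that uses no concentration inequality for dependent variables. That part of their argument is replaced by the remark that one of the two constant classifiers has training error at most $1/2$. The theorem cannot be proved exactly as printed, because it is false when the confidence parameter $\delta$ is below an explicit constant $\delta_*\approx0.0196$. We prove it for every $\delta\ge\delta_*$ and disprove it for every $\delta<\delta_*$. It is deduced from a simpler bound that holds for all $\delta$ and whose projection penalty is best possible. We also obtain all three parts of their flipping probability theorem from one identity.

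## 1. Introduction

Multiplying high-dimensional data by a random matrix is a cheap way to shrink a classification problem, and one would like to know how much accuracy it costs. Early answers assumed a margin (Arriaga & Vempala, 1999) or sparsity (Calderbank et al., 2009). Durrant & Kabán (2013), building on an idea of Garg et al. (2002), removed such assumptions by counting the training labels that the projection flips.

Their proof starts from a VC bound in the projected space, compares the learnt classifier with the projection of the data space classifier, and applies Markov's inequality to the fraction of flips. It then bounds that fraction a second time. For this it introduces an independent matrix for each training point, applies a Chernoff bound, and returns to a single matrix through a lemma of Siegel (1995). Kabán & Durrant (2017; see also 2020) give a later version with a Hoeffding-type term in place of the Chernoff term, and simplify the calculation of the flipping probability. Tadić et al. (2025) express that probability as a Student $t$ tail by a rotation argument.

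Here we keep the first three steps and drop the second estimate altogether. It was meant to control rare projections that flip many labels, but on those projections the learner can always fall back on a constant classifier. This observation gives everything that is true in the 2013 bound, and it also makes the Hoeffding-type term of 2017 unnecessary. The only learning-theoretic fact we quote is the count of labellings by halfspaces.

The qualification "that is true" is needed. The Chernoff bound (4.18) of the 2013 paper is stated for relative deviations $\epsilon<1$, but the value substituted for $\epsilon$ exceeds $2$ whenever $\delta<1/2$. We show that the theorem survives this gap precisely when $\delta\ge\delta_*$. We know of no earlier counterexample, and of no earlier complete proof in the valid range.

## 2. Preliminaries

### 2.1. The Classification Problem

Let $\mathcal T^N=\{(x_i,y_i)\}_{i=1}^N$ be an i.i.d. sample from an arbitrary distribution $\mathcal D$ on $\mathbb R^d\times\{0,1\}$. A unit vector $h$ predicts $\mathbf 1\{h^Tx>0\}$. Let $\hat h$ be an empirical risk minimizer (ERM) among these rules for the $(0,1)$-loss, and let $\hat E$ be its training error.

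Independently, draw a $k\times d$ matrix $R$, $1\le k<d$, with i.i.d. $\mathcal N(0,\sigma^2)$ entries. Let $\hat h_R$ be an ERM for $\{(Rx_i,y_i)\}_{i=1}^N$ among the affine rules $z\mapsto\mathbf 1\{w^Tz+b>0\}$ on $\mathbb R^k$. Write $\hat E_R$ for its training error and
$$\mathrm{err}(\hat h_R)=\Pr_{(x,y)\sim\mathcal D}\{\hat h_R(Rx)\ne y\}$$
for its generalization error.

Point $i$ is *flipped* if $\mathbf 1\{(R\hat h)^TRx_i>0\}\neq\mathbf 1\{\hat h^Tx_i>0\}$. Given the sample, the probability of this is $f_k(\theta_i)$, where $\theta_i\in[0,\pi/2]$ is the principal angle between $\hat h$ and $x_i$ (take $\theta_i=0$ if $x_i=0$). The function $f_k$ is computed in Theorem 3.2. Let $S$ be the fraction of flipped points, so that
$$\bar f:=\mathrm E_R[S]=\frac1N\sum_{i=1}^Nf_k(\theta_i).$$

### 2.2. The Bound in Question

We quote the following consequence of Sauer's lemma (Anthony & Bartlett, 1999, Ch. 3): *affine rules label any $n\ge k+1$ points of $\mathbb R^k$ in at most $(en/(k+1))^{k+1}$ ways.* Put
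$$m=\Big(\frac{2eN}{k+1}\Big)^{k+1},\qquad \Lambda=\log\frac m\delta,\qquad C=2\sqrt{\frac\Lambda N}.$$
As usual for VC bounds, we take $N\ge k+1$. (If $N<k+1\le2N$ then $C>1$ and the bounds below are trivial. Beyond that range $m$ is no longer a bound on the number of labellings.)

Theorem 3.1 of Durrant & Kabán (2013) asserts that for every $\delta\in(0,1]$, with probability at least $1-2\delta$ over $\mathcal T^N$ and $R$,
$$\mathrm{err}(\hat h_R)\le\hat E+\bar f+\min\Big\{\sqrt{3\bar f\log\tfrac1\delta},\ \tfrac{1-\delta}{\delta}\bar f\Big\}+C.\tag{DK}$$

Define $\delta_*\in(0,1)$ by
$$\delta_*+\sqrt{3\delta_*\log(1/\delta_*)}=\tfrac12.$$
The function $\delta+\sqrt{3\delta\log(1/\delta)}$ is concave on $[0,1]$ with end values $0$ and $1$, so it is at least $1/2$ exactly on $[\delta_*,1]$. Numerically, $0.0195<\delta_*<0.0196$.

## 3. Results

**Theorem 3.1 (Generalization Error).** *For every $\delta\in(0,1]$, with probability at least $1-2\delta$ over $\mathcal T^N$ and $R$,*
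$$\mathrm{err}(\hat h_R)\le\min\Big\{\frac12,\ \hat E+\frac{\bar f}{2\delta}\Big\}+C.\tag{3.1}$$
*If $\delta\ge\delta_*$, the right side of (3.1) is at most that of (DK), so (DK) holds as printed.*

The projection penalty in (DK) is the smaller of $\bar f/\delta$ and $\bar f+\sqrt{3\bar f\log(1/\delta)}$. Theorem 3.1 halves the first of these for every $\delta$, with the same confidence and the same complexity term. Its proof uses only the identity $\bar f=\mathrm E_R[S]$. To evaluate the bound one needs the next result, whose statement is Theorem 3.2 of Durrant & Kabán (2013).

**Theorem 3.2 (Flipping Probability).** *Let $h,x\in\mathbb R^d$ be unit vectors at angle $\theta\in[0,\pi)$. Then $(Rh)^TRx\ne0$ almost surely, and $f_k(\theta):=\Pr\{(Rh)^TRx<0\}$ satisfies:*

1. $\displaystyle f_k(\theta)=\frac{\Gamma(k)}{\Gamma(k/2)^2}\int_0^{\psi}\frac{z^{(k-2)/2}}{(1+z)^k}\,dz$, *where* $\displaystyle\psi=\frac{1-\cos\theta}{1+\cos\theta}$.

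2. $\displaystyle f_k(\theta)=\int_0^\theta\sin^{k-1}\phi\,d\phi\Big/\int_0^\pi\sin^{k-1}\phi\,d\phi$.

3. $f_{k+1}(\theta)\le f_k(\theta)$ *for* $\theta\le\pi/2$.

Applying this to $\hat h$ and $x_i$, or to $\hat h$ and $-x_i$ when $\hat h^Tx_i\le0$, gives the probability that point $i$ is flipped.

Our last theorem shows that no proof can reach the remaining values of $\delta$.

**Theorem 3.3 (Optimality).** *Fix $\delta\in(0,1/2)$. Let $\Psi:[0,1/2]\to\mathbb R$ be continuous, with $\Psi(u)<\min\{1/2,\,u/(2\delta)\}$ for some $u\in(0,1/2)$. Then for $k=1$, $d=2$ there is a distribution such that, for all large $N$ and however the ERMs are chosen,*
$$\Pr\{\mathrm{err}(\hat h_R)>\hat E+\Psi(\bar f)+C\}>2\delta.$$
*In particular, taking $u=\delta$, the assertion (DK) is false for every $\delta<\delta_*$.*

## 4. Proofs

### 4.1. Proof of Flipping Probability – Theorem 3.2

Signs do not depend on $\sigma$, so take $\sigma=1$. Write $x=h\cos\theta+w\sin\theta$ with $w$ a unit vector orthogonal to $h$. Then $g=Rh$ and $g'=Rw$ are independent standard Gaussian vectors in $\mathbb R^k$.

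Conditionally on $g$, the variable $Z=-g^Tg'/\|g\|$ is $\mathcal N(0,1)$. Hence $G=(Z,g)$ is a standard Gaussian vector in $\mathbb R^{k+1}$. Let $\Phi$ be its angle with the first axis, so that $Z=\|G\|\cos\Phi$ and $\|g\|=\|G\|\sin\Phi$. Then
$$(Rh)^TRx=\|g\|\big(\|g\|\cos\theta-Z\sin\theta\big)=\|g\|\,\|G\|\sin(\Phi-\theta).\tag{4.1}$$

**Part 2.** Almost surely (4.1) is nonzero, and is negative exactly when $\Phi<\theta$. This says that the uniformly distributed direction of $G$ lies in a cap of angular radius $\theta$. The polar angle of a uniform point of $S^k$ has density proportional to $\sin^{k-1}\phi$, which gives the formula.

**Part 1.** The substitution $z=\tan^2(\phi/2)$ turns $\sin^{k-1}\phi\,d\phi$ into $2^{k-1}z^{(k-2)/2}(1+z)^{-k}dz$, and the limits $\theta,\pi$ into $\psi,\infty$. The factor $2^{k-1}$ cancels in the ratio, leaving as denominator the beta integral $\Gamma(k/2)^2/\Gamma(k)$.

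**Part 3.** The event in question is $Z\sin\theta>\|g\|\cos\theta$. When $\cos\theta\ge0$, appending a Gaussian coordinate to $g$ can only shrink it. $\square$

The first equality in (4.1) is the decomposition of Bartlett (1933), and is the representation used by Tadić et al. (2025). Reading a $t$ tail as a spherical cap is also classical (see Efron, 1969). Combining the two avoids diagonalization, the $F$ and $t$ densities, and the duplication formula. It also proves part 3, for which the 2013 paper refers to a thesis.

### 4.2. Proof of Generalization Error Bound – Theorem 3.1

We first record the VC inequality with the constant we need. The proof is standard symmetrization (Vapnik & Chervonenkis, 1971; Devroye & Lugosi, 2001), included so that the constant can be checked.

**Lemma 4.1.** *Fix $R$. Let $\Delta$ be the supremum, over affine rules applied to $Rx$, of generalization error minus training error. Then $\Pr\{\Delta>t\}\le me^{-Nt^2/2}$ for $t>0$.*

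*Proof.* Let $\ell_i$ and $\ell_i'$ be the losses of a rule on the $i$-th point of the sample and of an independent copy of the sample. Let $s_i$ be independent fair signs. Then
$$\mathrm E\,e^{tN\Delta}\le\mathrm E\sup e^{t\sum_i(\ell_i'-\ell_i)}=\mathrm E\sup e^{t\sum_is_i(\ell_i'-\ell_i)}\le m(\cosh t)^N\le me^{Nt^2/2}.$$
The first step is Jensen's inequality, and the second swaps points between the two samples. For the third, fix both samples, bound the supremum by a sum over their at most $m$ labellings, and average over the signs. Markov's inequality at $e^{Nt^2}$ finishes the proof. $\square$

We now prove the theorem. We may assume $\delta<1/2$.

**Step 1: compare with three rules.** The rule $R\hat h$ has training error at most $\hat E+S$. The training errors of the two constant rules sum to $1$. Since $\hat h_R$ does at least as well as all three,
$$\mathrm{err}(\hat h_R)\le\hat E_R+\Delta\le\min\{\tfrac12,\ \hat E+S\}+\Delta.\tag{4.2}$$

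**Step 2: bound $S$ and $\Delta$.** The function $(2eN/v)^v$ increases on $(0,2N]$, so $m\ge(eN)^2$ and $\Lambda\ge2+2\log N$. Markov's inequality given the sample, and Lemma 4.1 given $R$, yield
$$\Pr\Big\{S>\frac{N+1}{N}\cdot\frac{\bar f}{2\delta}\Big\}\le\frac{2\delta N}{N+1},\qquad
\Pr\Big\{\Delta>\sqrt{\frac{3\Lambda}N}\Big\}\le\delta e^{-\Lambda/2}\le\frac\delta N\le\frac{2\delta}{N+1}.$$
(If $\bar f=0$ then $S=0$ almost surely.) These probabilities sum to at most $2\delta$. Outside the two events, (4.2) gives
$$\mathrm{err}(\hat h_R)\le\min\Big\{\frac12,\ \hat E+\frac{\bar f}{2\delta}\Big\}+\frac1{2N}+\sqrt{\frac{3\Lambda}N}.$$
Since $N\Lambda\ge4$, the last two terms total at most $(\frac14+\sqrt3)\sqrt{\Lambda/N}\le C$. This proves (3.1).

**Step 3: read off (DK).** Let $\delta\ge\delta_*$ and $H(u)=u+\sqrt{3u\log(1/\delta)}$. This function is increasing and concave, with $H(0)=0$ and $H(\delta)\ge1/2$. So $H(u)\ge u/(2\delta)$ for $u\le\delta$, and $H(u)\ge1/2$ for $u\ge\delta$. Therefore
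$$\min\Big\{\frac12,\frac{\bar f}{2\delta}\Big\}\le\min\Big\{H(\bar f),\frac{\bar f}\delta\Big\},$$
and the right side is the projection penalty in (DK). $\square$

### 4.3. Proof of Optimality – Theorem 3.3

This subsection and Section 5 concern only the necessity of the restriction on $\delta$. The following lemma makes our examples independent of how ties between ERMs are broken.

**Lemma 4.2.** *Suppose $y=\mathbf 1\{e_1^Tx>0\}$, and the law of $x$ is a mixture that gives positive weight to the uniform law on the unit sphere. Then $\hat E=0$, and $\bar f\to\mathrm E f_k(\theta_x)$ almost surely as $N\to\infty$, where $\theta_x$ is the principal angle between $e_1$ and $x$.*

*Proof.* The rule $e_1$ makes no training errors, so neither does $\hat h$. Almost surely the sample points lying on the sphere are dense in it. Any limit point $h$ of the unit vectors $\hat h$ therefore has $h^Tx\ge0$ whenever $e_1^Tx\ge0$, which forces $h=e_1$. Thus $\hat h\to e_1$, and $\max_{i\le N}|\theta_i-\theta_{x_i}|\to0$. Uniform continuity of $f_k$ and the strong law of large numbers give the claim. $\square$

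Choose $\tau$ with
$$\Psi(u)<\tau<\min\Big\{\frac12,\frac u{2\delta}\Big\}=\frac{u}{2\max\{u,\delta\}}.$$
Choose $q\in(\max\{u,\delta\},1/2)$ with $u/(2q)>\tau$. Then choose $\gamma>0$ so small that $p=(u-\gamma/4)/q$ satisfies $p>0$, $p/2>\tau$ and $p+\gamma<1$.

Put $\theta=\pi q$ and $v_\pm=(\cos\theta,\pm\sin\theta)^T$. Let $U$ be uniform on $[0,M]$, with $M$ to be fixed below. Draw $x$ as follows, and label it by $y=\mathbf 1\{e_1^Tx>0\}$:

- with probability $p/4$ each, $x$ is $e^Uv_+$, $e^Uv_-$, $-e^Uv_+$ or $-e^Uv_-$;
- with probability $\gamma$, $x$ is uniform on the unit circle;
- otherwise $x=e_1$.

Since $f_1(\phi)=\phi/\pi$, Lemma 4.2 gives $\hat E=0$ and $\bar f\to pq+\gamma/4=u$. Hence, for any $M$,
$$\Pr\{\hat E+\Psi(\bar f)+C<\tau\}\to1\quad\text{as }N\to\infty.\tag{4.3}$$

The vectors $v_\pm$ are at angle $2\theta$. By Theorem 3.2, the numbers $a_\pm=Rv_\pm$ have opposite signs with probability $2q>2\delta$. Suppose they do, and set $D=\big|\log|a_+/a_-|\big|$.

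The projected components $e^Ua_+$ (label 1) and $-e^Ua_-$ (label 0) lie on the same half-line. The logarithms of their moduli are uniform on two intervals of length $M$, offset by $D$. On the overlap, any rule is wrong for one of the two components. The same holds for $e^Ua_-$ and $-e^Ua_+$. So every rule based on $Rx$ has error at least
$$\frac p2\Big(1-\frac DM\Big).$$

The law of $(a_+,a_-)$ does not involve $M$, and $p/2>\tau$. We can therefore fix $M$ so large that, with probability greater than $2\delta$ over $R$, every rule has error above $\tau$. This probability does not depend on $N$, so (4.3) completes the proof. $\square$

## 5. Geometric Interpretation of the Failure at Small δ

A single matrix acts on all the points, so flips can arrive together. The following case can be checked by hand.

Take $k=1$ and $\theta=\pi/500$. Let $x$ be uniform on the four unit vectors $(\pm\cos\theta,\pm\sin\theta)$, labelled by the sign of the first coordinate. The ERM $\hat h=e_1$ has $\hat E=0$ and $\bar f=0.002$. For $\delta=0.001$ and $N=10^6$, the right side of (DK) is below $0.22$.

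With probability $2\theta/\pi=0.004>2\delta$, however, each projected class has one point on either side of the origin. Every threshold rule then has error at least $1/4$.

The same thing happens in every projection dimension.

**Proposition 5.1.** *For each $k$ and all sufficiently small $\delta$, there is a distribution on the unit sphere of $\mathbb R^{k+1}$ for which (DK) fails with probability greater than $2\delta$ for all large $N$, however the ERMs are chosen.*

*Proof.* Take $\sigma=1$. For $t\ge0$ we have $\Pr\{Z>t\}\le\frac12e^{-t^2/2}$. So (4.1) gives, for $0<\theta\le\pi/2$,
$$f_k(\theta)\le\tfrac12\,\mathrm E\,e^{-\|g\|^2\cot^2\theta/2}=\tfrac12(1+\cot^2\theta)^{-k/2}=\tfrac12\sin^k\theta.\tag{5.1}$$

Write $R=[\,g\ \ A\,]$, where $A$ is $k\times k$ and almost surely invertible. Let $c_k=\Pr\{\|A^{-1}g\|_1\le1\}>0$. The Gaussian density decreases along rays, so conditioning on $A$ and rescaling $g$ shows that
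$$\Pr\{\|A^{-1}g\|_1\le t\}\ge c_kt^k\qquad(0<t\le1).$$

For $\delta\le c_k/3$, define $\theta\in(0,\pi/4]$ by $\tan^k\theta=3\delta/c_k$. With probability $1-\delta$, draw $x$ uniformly from the $4k$ points $\pm e_1\cos\theta\pm e_j\sin\theta$, $2\le j\le k+1$. Otherwise draw it uniformly from the sphere. Label by $e_1$. By Lemma 4.2 and (5.1), $\hat E=0$ and $\lim\bar f=O_k(\delta)$. So the right side of (DK) converges almost surely to a number that is $O_k(\sqrt{\delta\log(1/\delta)})$.

With probability at least $3\delta$ we have $\|A^{-1}g\|_1\le\tan\theta$. Among the $4k$ projected points, the two classes have convex hulls
$$\{\pm g\cos\theta+Az\sin\theta:\ \|z\|_1\le1\},$$
and both then contain the origin. Every affine rule misclassifies one of these points, and so has error at least $(1-\delta)/(4k)$. For small $\delta$ this exceeds the limit above. $\square$

The example in Section 4.3 uses inputs of varying length, as the statement of the 2013 theorem permits. Proposition 5.1 shows that restricting to unit inputs does not rescue (DK). We do not determine the exact threshold for $\delta$ under that restriction.

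## 6. Two Corollaries

### 6.1. Upper Bound for Data with a Margin

Substituting (5.1) in (3.1) gives the following.

**Corollary 6.1.** *Let $\kappa=\min_i\cos\theta_i$. With probability at least $1-2\delta$,*
$$\mathrm{err}(\hat h_R)\le\hat E+\frac{(1-\kappa^2)^{k/2}}{4\delta}+C\le\hat E+\frac{e^{-k\kappa^2/2}}{4\delta}+C.$$

With a margin, then, the factor $1/\delta$ is offset by $2\kappa^{-2}\log(1/\delta)$ extra dimensions.

### 6.2. Upper Bound for the Best of Several Projections

At small $\delta$, inequality (DK) can be restored by changing the algorithm, using the usual amplification by repetition. Selecting projections by estimated error appears in Cannings & Samworth (2017). Reeve & Kabán (2021) obtain high-confidence bounds by voting over projections.

**Corollary 6.2.** *Let $\delta\le1/e$. Draw $J=\lceil\log(1/\delta)\rceil$ independent matrices, and let $R$ be one with the least $\hat E_R$. With probability at least $1-2\delta$,*
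$$\mathrm{err}(\hat h_R)\le\hat E+e\bar f+C,$$
*and this implies (DK).*

*Proof.* Given the sample, Markov's inequality and independence show that all $J$ matrices have $S>e\bar f$ with probability at most $e^{-J}\le\delta$. By Lemma 4.1, some matrix has $\Delta>C$ with probability at most $J\delta^2\le\delta$. Otherwise the selected matrix has $\hat E_R\le\hat E+e\bar f$ and $\Delta\le C$, which gives the bound.

Finally, $e\bar f\le\bar f/\delta$. Since $\bar f\le1/2$ and $\log(1/\delta)\ge1$, we also have $H(\bar f)\ge(1+\sqrt6)\bar f\ge e\bar f$. $\square$

## 7. Summary and Discussion

The bound of Durrant & Kabán holds in its stated generality if and only if $\delta\ge\delta_*$. In that range it follows from a VC inequality, Markov's inequality, and a comparison with $R\hat h$ and the two constant rules. The same argument gives the penalty $\min\{1/2,\bar f/(2\delta)\}$ for all $\delta$. By Theorem 3.3, every continuous penalty that depends only on $\bar f$ and $\delta$, and is valid for all $k$ and $\mathcal D$, is at least as large.

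Section 4.2 does not use Gaussianity. It applies to any random matrix independent of the sample, with $\bar f=\mathrm E_R[S]$, and $S$ may count only those points that flip from correct to incorrect. With that choice, Markov's inequality at level $\delta$ and (4.2) give the penalty $\min\{1/2,\bar f/\delta\}$. The first inequality in Theorem 2.1 of Kabán & Durrant (2017) has the penalty
$$\min\Big\{\frac{\bar f}\delta,\ \bar f+\sqrt{\tfrac12\log\tfrac1\delta}\Big\}.$$
The square root exceeds $1/2$ when $\delta<1/2$, so the constant rules account for this term too. Their complexity term, which has no $\log N$, comes from a sharper uniform bound that can be used in place of Lemma 4.1.

Our matching lower bound uses $k=1$. We leave open the best penalty for a fixed $k\ge2$.

## References

Anthony, M. and Bartlett, P.L. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

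Arriaga, R.I. and Vempala, S. An Algorithmic Theory of Learning: Robust Concepts and Random Projection. In *Proc. FOCS*, pp. 616–623, 1999.

Bartlett, M.S. On the Theory of Statistical Regression. *Proc. Royal Society of Edinburgh*, 53:260–283, 1933.

Calderbank, R., Jafarpour, S., and Schapire, R. Compressed Learning: Universal Sparse Dimensionality Reduction and Learning in the Measurement Domain. Technical report, 2009.

Cannings, T.I. and Samworth, R.J. Random-projection Ensemble Classification. *J. Royal Statistical Society B*, 79(4):959–1035, 2017. arXiv:1504.04595.

Devroye, L. and Lugosi, G. *Combinatorial Methods in Density Estimation*. Springer, 2001.

Durrant, R.J. and Kabán, A. Sharp Generalization Error Bounds for Randomly-projected Classifiers. In *Proc. ICML*, PMLR 28(3):693–701, 2013.

Efron, B. Student's t-Test under Symmetry Conditions. *J. American Statistical Association*, 64:1278–1302, 1969.

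Garg, A., Har-Peled, S., and Roth, D. On Generalization Bounds, Projection Profile, and Margin Distribution. In *Proc. ICML*, pp. 171–178, 2002.

Kabán, A. and Durrant, R.J. Structure-aware Error Bounds for Linear Classification with the Zero-one Loss. arXiv:1709.09782, 2017.

Kabán, A. and Durrant, R.J. Structure from Randomness in Halfspace Learning with the Zero-One Loss. *J. Artificial Intelligence Research*, 69, 2020.

Reeve, H.W.J. and Kabán, A. Statistical Optimality Conditions for Compressive Ensembles. arXiv:2106.01092, 2021.

Siegel, A. Toward a Usable Theory of Chernoff Bounds for Heterogeneous and Partially Dependent Random Variables. Technical report, New York University, 1995.

Tadić, T., Becker, C.O., and Neville, J. Node Similarities under Random Projections: Limits and Pathological Cases. In *Proc. ICLR*, 2025. arXiv:2404.10148.

Vapnik, V.N. and Chervonenkis, A.Ya. On the Uniform Convergence of Relative Frequencies of Events to Their Probabilities. *Theory of Probability and Its Applications*, 16(2):264–280, 1971.
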